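\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[textwidth=7in,textheight=9in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{The Window Needed in a Restless Bandit with Linear Gaussian Dynamics\\ Has Order $d^k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a restless bandit driven by a marginally stable linear Gaussian dynamical system, a learner can try to predict every action's next reward from its last $s$ rewards, whichever actions produced them. Gornet and Sinopoli proposed this approach and left the choice of $s$ open. We determine the worst-case order of $s$. For state dimension $d$ and $k$ actions, the window $\binom{d+k-1}{k}$ gives bounded prediction error whenever the Kalman filter does so for all action sequences. For fixed $k$, a system with one trend and $k$ seasonal components needs a window of at least $(1-o(1))(d/k)^k$, although $d$ rewards suffice if the action is never changed. Regret has a threshold of the same order. We construct a system on which a window of length $O(d^k)$ gives regret $O(\sqrt n)$, while every policy with a window below $(1-o(1))(d/2k)^k$ has regret $\Theta(n^{3/2})$, even if it knows the system. We also characterize the systems that admit a stable modified Kalman filter with one gain per action.
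\end{abstract}

\section{Introduction}

In a Stochastic Multi-Armed Bandit (SMAB), a learner repeatedly selects one of $k$ actions and sees only the reward of that action. When the reward distributions drift, old observations lose their value. Many algorithms therefore keep a window of recent observations, and the length of that window becomes their main design parameter.

Gornet and Sinopoli \cite{GS} study a SMAB in which all rewards are linear measurements of one hidden Linear Gaussian Dynamical System (LGDS). They replace the Kalman filter by a modified filter with one gain per action and unroll it for $s$ rounds. This yields a predictor that is linear in the last $s$ rewards, with coefficients indexed by the last $s$ actions, and that is meant to work for every action sequence. Their algorithm, Uncertainty-Based System Search (UBSS), learns the resulting $k^{s+1}$ coefficient vectors. They leave open how to choose $s$ and how the action sequence affects the prediction error.

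If the action never changes, a window equal to the state dimension $d$ gives bounded error. With $k$ actions, some action occurs $d$ times in any $kd$ rounds, so one might expect a window of about $kd$ to work. We show that the correct order is $d^k$.

\medskip
\noindent\textbf{Our Contributions:}
\begin{itemize}
\item We characterize the systems whose rewards can be predicted with bounded error under every action sequence. For exactly these systems, a stable modified Kalman filter exists and the window $\binom{d+k-1}{k}$ suffices. Detectability of each action, the condition used in \cite{GS}, is not enough. (Section \ref{sec:predict})
\item We prove a lower bound on the window that matches the upper bound up to a factor depending only on $k$. It holds for nonlinear predictors that know the system. When $k\ge\sqrt d$, the required window can be superpolynomial in $d$. (Section \ref{sec:lower})
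\item We prove that the shortest window that guarantees $O(n)$ regret also has order $d^k$. In our example, every policy with a short window is within a constant factor of the worst policy. The separation persists for strictly stable systems. (Section \ref{sec:regret})
\end{itemize}

\noindent\textbf{Related Work}

\noindent Gornet, Mo and Sinopoli \cite{GMS} give regret lower bounds that are linear in the horizon for a known LGDS, with no restriction on memory. Trella et al.\ \cite{Trella} use a window of actions and rewards in a latent autoregressive bandit. Park and Tu \cite{PT} show that the cost of a finite window decays exponentially for uniformly observable and controllable time-varying systems. Our lower bound shows how long switching can delay the start of such a decay. Kutay, Eryilmaz and Shroff \cite{KES} give a partially observed control problem in which recent windows are a suboptimal use of memory.

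The closest work is on pathwise observability. Babaali and Egerstedt \cite{BE03} proved that the number of measurements needed to recover the state of a pathwise observable switched system is bounded in terms of the dimension and the number of modes. In \cite{BE05} they derived sufficient conditions from van der Waerden's theorem. The explicit bounds are usable only for small parameters, as noted in \cite{Wang}. For a fixed state matrix and $k$ scalar sensors, our results show that the worst-case index is $\Theta_k(d^k)$. We are not aware of an earlier lower bound superlinear in $d$ in this setting. For general switched systems, stabilizing observer gains can be chosen to depend on a finite path of modes \cite{LK}. We show that marginal stability reduces this path to the current action.

Several of our tools are classical. The upper bound uses the order of a product of linear recurrences \cite{ZM}. The lower bound applies the explicit Chinese remainder theorem \cite{BS} to a trend and seasonal model \cite{Harvey}. The link between bounded Kalman covariance and detectability goes back to \cite{AM}. The filter uses a low-gain rescaling, in the spirit of work on persistently excited systems \cite{CS}.

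\section{Problem Formulation}\label{sec:problem}

The environment is the LGDS
\begin{equation}\label{eq:lgds}
\begin{cases}
z_{t+1}=\Gamma z_t+\xi_t, & z_0\sim\mathcal N(0,P_0),\\
X_t(a)=\ip{c_a}{z_t}+\eta_t, & a\in[k]\triangleq\{1,\dots,k\},
\end{cases}
\end{equation}
with state $z_t\in\R^d$. The initial state and the noises $\xi_t\sim\mathcal N(0,Q)$ and $\eta_t\sim\mathcal N(0,\sigma^2)$ are independent. Here $\sigma>0$, and $P_0\succeq0$ is arbitrary. In round $t\ge1$ the learner selects $A_t$ and observes $X_t\triangleq X_t(A_t)$. We keep the two structural assumptions of \cite{GS}.

\begin{assumption}\label{as:stable}
The spectral radius of $\Gamma$ is at most $1$.
\end{assumption}

\begin{assumption}\label{as:detect}
The pair $(\Gamma,Q^{1/2})$ is controllable, and each pair $(\Gamma,c_a^\top)$ is detectable.
\end{assumption}

Performance is measured by the regret against the best action of each round,
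\begin{equation}\label{eq:regret}
R_n\triangleq\sum_{t=1}^n\E\Big[\max_{a\in[k]}X_t(a)-X_t\Big].
\end{equation}
For a window length $s$ and $t>s$, write $\mathbf a_t\triangleq(A_{t-s},\dots,A_{t-1})$ and $\Xi_t\triangleq(X_{t-s},\dots,X_{t-1})^\top$.

\begin{definition}\label{def:window}
The window $s$ is \emph{sufficient} for an LGDS if there are measurable functions $f_{t,a}$ such that
$\E\big[(X_t(a)-f_{t,a}(\mathbf a_t,\Xi_t))^2\big]$
is bounded uniformly over $t>s$, $a\in[k]$ and deterministic action sequences. A \emph{window-$s$ policy} selects $A_t=\pi_t(\mathbf a_t,\Xi_t,\omega)$ for $t>s$, where $\pi_t$ is measurable and the random seed $\omega$ is independent of the environment.
\end{definition}

The functions $f_{t,a}$ and $\pi_t$ may depend on all parameters of \eqref{eq:lgds}. Thus the predictors of \cite{GS} are covered for every choice of their coefficient vectors, and UBSS with fixed estimates and confidence parameters is a window-$s$ policy. Below, $C$ and $\kappa$ denote positive constants that may depend on the system and may change from line to line.

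\section{Predicting the Reward from a Window}\label{sec:predict}

This section first identifies the systems for which bounded prediction error is possible at all. Let $U\subseteq\R^d$ be the generalized eigenspace of $\Gamma$ for the eigenvalues of modulus one. A finite or infinite word of actions $w=(w_0,w_1,\dots)$ \emph{hides} a vector $x$ if
\[
\ip{c_{w_j}}{\Gamma^jx}=0\quad\text{at every position } j \text{ of } w.
\]
Adding a hidden vector to the state changes none of the rewards collected along the word. Set
\[
M\triangleq\binom{d+k-1}{k}.
\]

\begin{lemma}\label{lem:product}
For any matrix $\Gamma$, if a word of length $M$ hides $x$, then an infinite word hides $x$.
\end{lemma}

For a deterministic action sequence, let $P_t\triangleq\operatorname{Cov}(z_t\mid X_1,\dots,X_{t-1})$ be the error covariance of the Kalman filter. Given a matrix $P\succ0$, the modified Kalman filter of \cite{GS} has the form
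\begin{equation}\label{eq:modified}
\hat z_{t+1}=\Gamma\hat z_t+\Gamma L_{A_t}\big(X_t-\ip{c_{A_t}}{\hat z_t}\big),\qquad
L_a\triangleq Pc_a\big(c_a^\top Pc_a+\sigma^2\big)^{-1}.
\end{equation}
Lemma \ref{lem:product} and the next theorem are proved in Appendix \ref{app:upper}.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:stable} and \ref{as:detect}, the following are equivalent.
\begin{enumerate}[(a)]
\item For each deterministic action sequence, $\sup_t\|P_t\|<\infty$.
\item No infinite word hides a nonzero vector of $U$.
\item Some window is sufficient.
\item There are $P\succ0$ and $\gamma<1$ such that, for all $s$, every product of $s$ matrices from $\{\Gamma-\Gamma L_ac_a^\top:a\in[k]\}$ has norm at most $C\gamma^s$.
\end{enumerate}
If they hold, then the window $M$ is sufficient. More precisely, there are matrices $H_w\in\R^{d\times M}$, $w\in[k]^M$, such that
\begin{equation}\label{eq:H}
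\E\|z_t-H_{\mathbf a_t}\Xi_t\|^2\le C\quad\text{for every policy and every } t>M.
\end{equation}
\end{theorem}

We call an LGDS \emph{predictable} if it satisfies both assumptions and these equivalent conditions.

\begin{remark}
Predictability does not follow from the assumptions. Adapting a standard example \cite[Example 2]{JKH}, let $\Gamma$ swap the two coordinates of $\R^2$, and take $Q=I$, $\sigma=1$, $c_1=(1/2,0)^\top$ and $c_2=(0,1/12)^\top$. The steady-state covariances of the two actions are $\operatorname{diag}(4,3)$ and $\operatorname{diag}(17,18)$. The second dominates the first, as \cite[Lemma 1]{GS} requires, and we may take it as $P_0$. Yet the word $1,2,1,2,\dots$ hides $(0,1)^\top$. By Appendix \ref{app:upper}, the error of every predictor of $X_t(1)$ is unbounded along this word. Hence Lemma 1 and the variance bound in Theorem 1 of \cite{GS} need an additional hypothesis. Condition (b) is exactly what is needed for some choice of $P$ in \eqref{eq:modified} to work.
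\end{remark}

\subsection{A Lower Bound on the Window}\label{sec:lower}

Let $p_1,\dots,p_k$ be pairwise coprime positive integers, and put
\[
N\triangleq p_1\cdots p_k,\qquad d_0\triangleq2+\sum_{i=1}^k(p_i-1).
\]
The state $z=(\ell,\mu,g_1,\dots,g_k)$ consists of a level $\ell$, a slope $\mu$ and $k$ seasonal profiles. The profile $g_i$ lies in the Euclidean space of functions $\mathbb Z/p_i\mathbb Z\to\R$ with sum zero, so the state has dimension $d_0$. Take $Q=I$, $\sigma=1$ and
\begin{equation}\label{eq:seasonal}
\Gamma_0z\triangleq\Big(\ell+\frac{\mu}{N},\ \mu,\ g_1(\cdot+1),\dots,g_k(\cdot+1)\Big),\qquad
\ip{c_a}{z}\triangleq\ell+a\mu+\sum_{i=1}^kg_i(0).
\end{equation}
The actions differ only in the weight they give to the slope.

Choose integers $\alpha_i$ with $\alpha_iN/p_i\equiv1\pmod{p_i}$. Writing $\{\cdot\}$ for the fractional part, define
\begin{equation}\label{eq:word}
w_j\triangleq1+\sum_{i=1}^k\Big\{\frac{\alpha_ij}{p_i}\Big\}-\frac jN .
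\end{equation}
By the Chinese remainder theorem, $w_j$ is an integer. For $0\le j<N$ it lies in $[k]$. In other words, $k$ short periodic signals reproduce a linear trend for $N$ rounds, up to an integer carry with only $k$ possible values. Selecting the action $w_j$ cancels the carry. The proofs for this subsection are in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:lower}
The LGDS \eqref{eq:seasonal} is predictable, and each pair $(\Gamma_0,c_a^\top)$ is observable. Let $t>N$, and fix the actions of rounds $t-N,\dots,t-1$ to be $w_0,\dots,w_{N-1}$. Then for every action $a$ and every measurable $f$,
\[
\E\Big[\big(X_t(a)-f(X_{t-N},\dots,X_{t-1})\big)^2\Big]\ \ge\ \frac{t-N}{(k+2)^2+2d_0}.
\]
In particular, no window $s\le N$ is sufficient.
\end{theorem}

With all periods close to $d/k$, this gives $N\approx(d/k)^k$. Since the system is predictable, a recursive filter \eqref{eq:modified} with only $k$ gains has bounded error on it. The loss comes entirely from truncating to a window.

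The matrix $\Gamma_0$ has one Jordan block of size two. Long windows also occur without such a block.

\begin{proposition}\label{prop:orth}
For all $k\ge2$ and $m\ge1$ there is a predictable LGDS with $k$ actions, dimension $d=2^m$ and orthogonal $\Gamma$ for which no window shorter than $(k+1)^m=d^{\log_2(k+1)}$ is sufficient.
\end{proposition}

\section{Selecting Actions from a Window}\label{sec:regret}

Algorithm \ref{alg:greedy} acts greedily on the estimate in \eqref{eq:H}. Its loss in a round $t>M$ is at most $2\max_a\|c_a\|\,\|z_t-H_{\mathbf a_t}\Xi_t\|$. It is therefore a window-$M$ policy with $R_n=O(n)$ on every predictable LGDS, even when the variance of the state is unbounded.

\begin{algorithm}[h]
\textbf{Input:} action vectors $c_a$ and matrices $H_w$, $w\in[k]^M$\\
\For{$t=1,2,\dots,n$}{
\eIf{$t>M$}{$A_t\gets\arg\max_{a\in[k]}\ip{c_a}{H_{\mathbf a_t}\Xi_t}$}{$A_t\gets1$}
Observe $X_t$ and keep the last $M$ actions and rewards
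}
\caption{Greedy selection from a window of length $M$}\label{alg:greedy}
\end{algorithm}

\subsection{Regret Performance}

Theorem \ref{thm:lower} does not by itself bound regret. A learner can avoid the word \eqref{eq:word}, and it can use its own recent actions to store information. We close both routes by adding a second block to the system. With probability bounded away from zero, this block makes \eqref{eq:word} the optimal action sequence by a large margin. The learner must then either pay for leaving the word or miss the hidden vector.

The regret analysis of \cite{GS} also assumes a bounded state covariance. To cover that case, we allow a damping factor $r$. The proofs for this subsection are in Appendix \ref{app:regret}.

\begin{theorem}\label{thm:regret}
Let $k\ge2$, and let $p_1,\dots,p_k$ be odd and pairwise coprime with $N\ge3$. There is a predictable LGDS with $k$ actions and dimension $d=2d_0$ with the following property. Replace $\Gamma$ by $r\Gamma$, where $r\in[1/2,1]$, and put $T_n\triangleq\min\{n,1/(1-r)\}$. Then for all $n\ge4N$, with constants independent of $r$ and $n$:
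\begin{enumerate}[(i)]
\item every policy has $R_n\le Cn\sqrt{T_n}$;
\item every window-$s$ policy with $s<N$ has $R_n\ge\kappa n\sqrt{T_n}$;
\item Algorithm \ref{alg:greedy}, with suitable matrices $H_w$, has $R_n\le Cn/\sqrt{T_n}$.
\end{enumerate}
\end{theorem}

For $r=1$, short windows give regret $\Theta(n^{3/2})$ and the window $M$ gives $O(\sqrt n)$. For $r<1$, the state covariance is bounded and every policy has $O(n)$ regret. Over long horizons, short windows are then worse than the window $M$ by a factor of at least $\kappa/(1-r)$.

To summarize, consider all predictable systems with $k$ actions and dimension at most $d$. Let $S_{\rm pred}(d,k)$ be the least window that is sufficient for all of them. Let $S_{\rm reg}(d,k)$ be the least $s$ such that each of them admits a window-$s$ policy with $R_n=O(n)$.

\begin{corollary}\label{cor:main}
Both $S_{\rm pred}(d,k)$ and $S_{\rm reg}(d,k)$ are at most $\binom{d+k-1}{k}$. For $k\ge2$ the following also hold.
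\begin{enumerate}[(i)]
\item For fixed $k$ and $d\to\infty$,
\[
S_{\rm pred}(d,k)\ge(1-o(1))\Big(\frac dk\Big)^k,\qquad
S_{\rm reg}(d,k)\ge(1-o(1))\Big(\frac d{2k}\Big)^k .
\]
Hence both are $\Theta_k(d^k)$.
\item There is an absolute constant $C_0$ such that both lie between $(d/4k)^k$ and $(2ed/k)^k$ whenever $d\ge C_0k^2\log k$.
\item If $k\ge\sqrt d$ and $d\to\infty$, then $S_{\rm pred}(d,k)\ge\exp\big((1-o(1))\sqrt{d\log d}\big)$.
\end{enumerate}
\end{corollary}

\section{Numerical Examples}

A small case of \eqref{eq:seasonal} can be checked by hand. For periods $(2,3)$, the word \eqref{eq:word} is $1,2,1,1,1,1$. It hides the state
\[
\ell=-\tfrac{19}{12},\qquad\mu=1,\qquad g_1=\big(\tfrac14,-\tfrac14\big),\qquad g_2=\big(\tfrac13,-\tfrac13,0\big).
\]
Table \ref{tab} evaluates Theorems \ref{thm:upper} and \ref{thm:lower} for larger periods. In each row, a window of length $d_0$ gives bounded error if the action is held fixed.

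\begin{table}[h]
\centering
\begin{tabular}{lrrrr}
\toprule
Periods & Actions $k$ & Dimension $d_0$ & Insufficient window $N$ & Sufficient window $M$\\
\midrule
$7,12$ & 2 & 19 & 84 & 190\\
$7,11,13$ & 3 & 30 & 1001 & 4960\\
$7,9,11,13$ & 4 & 38 & 9009 & 101270\\
\bottomrule
\end{tabular}
\caption{Bounds on the window for the system \eqref{eq:seasonal}.}\label{tab}
\end{table}

\section{Conclusion}

For a fixed number of actions, the window needed for bounded prediction error and the window needed for linear regret both have worst-case order $d^k$. No choice of coefficients in the window representation of \cite{GS} can lower this order. On the same systems, a recursive filter with one gain per action has bounded error, which argues for learning that filter in recursive form.

Some questions remain. For fixed $k$, our bounds on $S_{\rm pred}$ differ asymptotically by the factor $k^k/k!\le e^k$. We have not determined the order when $k$ is much larger than $\sqrt d$, or when $\Gamma$ is orthogonal. Our upper bounds assume a known system. Finally, an algorithm that keeps updating its estimates, as UBSS does, has memory outside its window. Theorem \ref{thm:regret} bounds every fixed rule that it could learn, but does not exclude using the estimates themselves to store the current state.

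\appendix

\section{Proofs of Lemma \ref{lem:product} and Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma \ref{lem:product}]
Let $F(x)\triangleq\prod_{a=1}^k\ip{c_a}{x}$. Some word of length $s\le\infty$ hides $x$ if and only if $F(\Gamma^jx)=0$ for all $0\le j<s$. The homogeneous polynomials of degree $k$ on $\R^d$ form a space of dimension $M$, and composition with $\Gamma$ is a linear map on this space. By the Cayley--Hamilton theorem, $j\mapsto F(\Gamma^jx)$ satisfies a monic linear recurrence of order $M$. If its first $M$ terms vanish, then all terms vanish.
\end{proof}

The next three subsections prove Theorem \ref{thm:upper}.

\subsection{If (b) fails, then (a) and (c) fail}

Let an infinite word $w$ hide $x\in U\setminus\{0\}$, and select $A_t=w_t$. We show that $c_1^\top P_tc_1$ is unbounded. This contradicts (a). It also contradicts (c), since no predictor of $X_t(1)$ from past rewards has mean squared error below $c_1^\top P_tc_1$.

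Write the initial state and the noises as linear functions of independent standard normal variables. For $i\ge1$ let $x_i\triangleq\Gamma^{id}x$. By controllability, we can shift the variables underlying $\xi_t$, $(i-1)d\le t<id$, by a vector of norm at most $C\|x_i\|$ so that $z_{id}$ moves by $x_i$. The states $z_t$ with $(i-1)d<t<id$ then move by at most $C\|x_i\|$. Since $\sigma>0$, we can cancel their effect on the rewards by shifting $\eta_t$ in those rounds. Call the combined shift $h_i$.

We have $\|h_i\|\le C\|x_i\|$. For $t\ge id$, the shift $h_i$ moves $z_t$ by $\Gamma^tx$, so it changes no observed reward. Different shifts have disjoint supports and are therefore orthogonal.

Fix $m\ge1$. By detectability, $(\Gamma|_U,c_1^\top)$ is observable. Hence some $t\in[md,md+d)$ satisfies $|\ip{c_1}{\Gamma^tx}|\ge\kappa\|x_m\|$. The residual
\[
\ip{c_1}{z_t}-\E[\ip{c_1}{z_t}\mid X_1,\dots,X_{t-1}]
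\]
is a linear form in the standard normal variables. Its coefficient vector $\phi$ satisfies $\ip{\phi}{h_i}=\ip{c_1}{\Gamma^tx}$ for $i\le m$. Bessel's inequality gives
\[
c_1^\top P_tc_1=\|\phi\|^2\ge\kappa\|x_m\|^2B_m,\qquad B_m\triangleq\sum_{i=1}^m\|x_i\|^{-2}.
\]
If the left side were bounded, then $B_m\le C(B_m-B_{m-1})$ for all $m$, and $B_m$ would grow exponentially. But $\|x_i\|^{-1}\le\|(\Gamma|_U)^{-id}\|/\|x\|$ grows at most polynomially in $i$. This is a contradiction.

\subsection{Condition (b) implies (c) with the window $M$}

For $w\in[k]^M$ define $O_wx\triangleq(\ip{c_{w_j}}{\Gamma^jx})_{0\le j<M}$. By (b) and Lemma \ref{lem:product}, $O_w$ is injective on $U$. Let $O_w^+:\R^M\to U$ be a left inverse, and set $H_w\triangleq\Gamma^MO_w^+$.

Write $z_t=z_t^U+z_t^S$, where $z_t^U\in U$ and $z_t^S$ lies in the stable invariant subspace. Let $\nu_t$ collect the noises $\xi_j,\eta_j$ with $t-M\le j<t$. The component $z_{t-M}^U$ cancels in $z_t-H_{\mathbf a_t}\Xi_t$. What remains is linear in $(z^S_{t-M},\nu_t)$, with coefficients that depend only on $\mathbf a_t$. There are finitely many words, so on every sample path
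\begin{equation}\label{eq:pathwise}
\|z_t-H_{\mathbf a_t}\Xi_t\|\le C\big(\|z_{t-M}^S\|+\|\nu_t\|\big).
\end{equation}
The right side does not depend on the policy and has bounded second moment. This proves \eqref{eq:H}, and the predictors $\ip{c_a}{H_{\mathbf a_t}\Xi_t}$ give (c).

\subsection{Condition (b) implies (d), and (d) implies (a)}

\emph{Coordinates.} The form of the gains in \eqref{eq:modified} is preserved by a change of basis. By the real Jordan form we may therefore assume
\[
\Gamma=\Big(\bigoplus_i(I+J_i)\otimes\Omega_i\Big)\oplus\Gamma_S,
\]
where $J_i$ is an upper shift matrix, $\Omega_i$ is $\pm1$ or a plane rotation, and $\|\Gamma_S\|<1$. Define
\begin{gather*}
\bar\Gamma\triangleq\Big(\bigoplus_iI\otimes\Omega_i\Big)\oplus\Gamma_S,\qquad
J\triangleq\Big(\bigoplus_iJ_i\otimes I\Big)\oplus0,\\
D_\varepsilon\triangleq\Big(\bigoplus_i\operatorname{diag}(1,\varepsilon,\varepsilon^2,\dots)\otimes I\Big)\oplus\varepsilon I .
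\end{gather*}
Then $D_\varepsilon^{-1}\Gamma D_\varepsilon=\bar\Gamma(I+\varepsilon J)$ for $\varepsilon>0$, and $D_0\bar\Gamma=\Gamma D_0$. The subspace $K\triangleq U\cap\ker D_0$ is invariant under $\bar\Gamma$.

Let $e_1$ be the first coordinate vector. The pair $(J_i,e_1^\top)$ is observable, so some matrix $J_i-l_ie_1^\top$ is Hurwitz. Its Lyapunov equation gives $W_i\succ0$ with $v^\top W_iJ_iv<0$ for all nonzero $v$ with $v_1=0$. Put $W\triangleq(\bigoplus_iW_i\otimes I)\oplus I$, and write $[u,v]\triangleq u^\top Wv$, with norm $\|\cdot\|_W$. In this inner product, $\bar\Gamma$ is an isometry on $U$ and a strict contraction on the orthogonal complement of $U$. Moreover,
\begin{equation}\label{eq:dissip}
[v,Jv]<0\quad\text{for all } v\in K\setminus\{0\}.
\end{equation}

\emph{The filter.} Take $P=D_\varepsilon W^{-1}D_\varepsilon$ and write $u_a(\varepsilon)\triangleq W^{-1}D_\varepsilon c_a$. Then $D_\varepsilon^{-1}(\Gamma-\Gamma L_ac_a^\top)D_\varepsilon=F_a(\varepsilon)$, where
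\[
F_a(\varepsilon)v\triangleq\bar\Gamma(I+\varepsilon J)\Big(v-\frac{[u_a(\varepsilon),v]}{\|u_a(\varepsilon)\|_W^2+\sigma^2}\,u_a(\varepsilon)\Big).
\]
This expression is smooth at $\varepsilon=0$. Fix $w\in[k]^M$ and consider the quadratic form
\[
q_\varepsilon(v)\triangleq\|v\|_W^2-\|F_{w_{M-1}}(\varepsilon)\cdots F_{w_0}(\varepsilon)v\|_W^2 .
\]
We show that it is positive definite for all small $\varepsilon>0$.

\emph{The form $q_0$ is nonnegative and has kernel $K$.} Each $F_a(0)$ is a contraction. It preserves the norm of $v$ exactly when $v\in U$ and $[u_a(0),v]=\ip{c_a}{D_0v}=0$, and in that case $F_a(0)v=\bar\Gamma v$. Thus $q_0\ge0$, with equality on $K$. Conversely, $q_0(v)=0$ implies $v\in U$ and
\[
0=\ip{c_{w_j}}{D_0\bar\Gamma^jv}=\ip{c_{w_j}}{\Gamma^jD_0v}\quad\text{for } 0\le j<M.
\]
So $w$ hides $D_0v\in U$. By (b) and Lemma \ref{lem:product}, $D_0v=0$.

\emph{The derivative is positive on $K$.} Let $q_{a,\varepsilon}(v)\triangleq\|v\|_W^2-\|F_a(\varepsilon)v\|_W^2$. For $v\in K$ we have $[u_a(0),v]=0$. Hence, for some scalar $\zeta$,
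\[
F_a(\varepsilon)v=\bar\Gamma\big(v+\varepsilon Jv-\varepsilon\zeta u_a(0)\big)+O(\varepsilon^2),
\qquad q_{a,\varepsilon}(v)=-2\varepsilon[v,Jv]+O(\varepsilon^2).
\]
Now $q_\varepsilon(v)=\sum_{j<M}q_{w_j,\varepsilon}(v_j(\varepsilon))$, where $v_j(\varepsilon)$ is the image of $v$ after $j$ steps. For $v\in K$, the vector $v_j(0)=\bar\Gamma^jv$ lies in the kernel of the nonnegative form $q_{w_j,0}$. The variation of $v_j(\varepsilon)$ therefore contributes nothing to first order, and \eqref{eq:dissip} gives
\[
\partial_\varepsilon q_\varepsilon(v)\big|_{\varepsilon=0}=-2\sum_{j<M}[\bar\Gamma^jv,J\bar\Gamma^jv]>0\quad\text{for } v\in K\setminus\{0\}.
\]

\emph{Conclusion.} Suppose that $q_\varepsilon(v_\varepsilon)\le0$ for unit vectors $v_\varepsilon$ along a sequence $\varepsilon\downarrow0$. Pass to a subsequence with $v_\varepsilon\to v$. Then $q_0(v)=0$, so $v\in K$. But
\[
0\ge\frac{q_\varepsilon(v_\varepsilon)-q_0(v_\varepsilon)}{\varepsilon}\longrightarrow\partial_\varepsilon q_\varepsilon(v)\big|_{\varepsilon=0}>0,
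\]
a contradiction. Since there are finitely many words, one small $\varepsilon$ makes every product of $M$ matrices $F_a(\varepsilon)$ a strict contraction. This proves (d).

Finally, the error $z_t-\hat z_t$ of \eqref{eq:modified} evolves by the matrices in (d), with input $\xi_t-\Gamma L_{A_t}\eta_t$. Under (d), Minkowski's inequality bounds its second moment uniformly in $t$. The Kalman filter has no larger mean squared error, so (a) holds. \qed

\section{Proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:orth}}\label{app:lower}

Both proofs use the following lemma. Write $Z_t\triangleq\operatorname{Cov}(z_t)$.

\begin{lemma}\label{lem:hidden}
Let $t>s$ and $Z_{t-s}\succeq\lambda I$ with $\lambda>0$. Suppose that $\mathbf a_t$ is fixed to be a word that hides $x\ne0$. Then for every action $a$ and every measurable $f$,
\[
\E\big[(X_t(a)-f(\Xi_t))^2\big]\ge\lambda\ip{c_a}{\Gamma^sx}^2/\|x\|^2 .
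\]
\end{lemma}

\begin{proof}
The best $f$ is the conditional mean, which is linear. Its residual is a linear form in the standard normal vector $Z_{t-s}^{-1/2}z_{t-s}$ and in independent noise. Shifting that vector by $h=Z_{t-s}^{-1/2}x$ leaves $\Xi_t$ unchanged and moves the residual by $\ip{c_a}{\Gamma^sx}$. By the Cauchy--Schwarz inequality, the residual has variance at least $\ip{c_a}{\Gamma^sx}^2/\|h\|^2$. Finally, $\|h\|^2\le\|x\|^2/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Predictability.} All eigenvalues of $\Gamma_0$ have modulus one, and
\begin{equation}\label{eq:output}
\ip{c_a}{\Gamma_0^jz}=\ell+\Big(a+\frac jN\Big)\mu+\sum_ig_i(j).
\end{equation}
Suppose that \eqref{eq:output} vanishes for one action and all $j\ge0$. Letting $j\to\infty$ gives $\mu=0$. Now average over the $j\in[0,N)$ in a fixed class $j_0$ modulo $p_i$. By coprimality the other profiles average to zero, so $\ell+g_i(j_0)=0$. Since $g_i$ has sum zero, $\ell=0$ and $g_i=0$. Thus each action is observable.

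Suppose next that an infinite word hides $z$. If $\mu\ne0$, then \eqref{eq:output} diverges for every action, which is impossible. So $\mu=0$, and all actions have the same output. Observability gives $z=0$, and condition (b) holds.

\emph{The hidden vector.} The integer $\sum_i\alpha_iN/p_i$ is congruent to $1$ modulo each $p_i$, and hence modulo $N$. So $\sum_i\alpha_ij/p_i-j/N$ is an integer, and so is $w_j$. For $0\le j<N$ we have $0<w_j<k+1$, so $w_j\in[k]$. Also $w_N=0$. Let $x$ be the state with
\[
\ell=-1-\sum_i\frac{p_i-1}{2p_i},\qquad\mu=1,\qquad g_i(j)=\frac{p_i-1}{2p_i}-\Big\{\frac{\alpha_ij}{p_i}\Big\}.
\]
Each $g_i$ has sum zero because $\alpha_i$ is invertible modulo $p_i$. Substituting in \eqref{eq:output} gives
\begin{equation}\label{eq:carry}
\ip{c_a}{\Gamma_0^jx}=a-w_j .
\end{equation}
Hence $(w_0,\dots,w_{N-1})$ hides $x$, while $\ip{c_a}{\Gamma_0^Nx}=a\ge1$. Since $\|g_i\|^2=(p_i^2-1)/(12p_i)\le(p_i-1)/6$,
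\[
4\|x\|^2\le(k+2)^2+4+\tfrac23(d_0-2)\le(k+2)^2+2d_0 .
\]

\emph{The state covariance.} We claim that for $t\ge1$,
\begin{equation}\label{eq:gram}
Z_t\succeq\sum_{j<t}\Gamma_0^j(\Gamma_0^j)^\top\succeq\frac t4I .
\end{equation}
On the seasonal components $\Gamma_0$ is orthogonal, so the sum equals $tI$ there. On the level and slope, its quadratic form is $tv_1^2+\sum_{j<t}(v_2+jv_1/N)^2$. The case $t=1$ is clear. For $t\ge2$, minimizing the last sum over $v_1$ gives
\[
v_2^2\Big(t-\frac{(\sum_{j<t}j)^2}{\sum_{j<t}j^2}\Big)=v_2^2\Big(t-\frac{3t(t-1)}{2(2t-1)}\Big)\ge\frac t4v_2^2 .
\]
This proves \eqref{eq:gram}. Lemma \ref{lem:hidden} with $s=N$ and $\lambda=(t-N)/4$ gives the stated inequality. A shorter window contains less information, so it is not sufficient either.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:orth}]
In this proof let $b=k+1$, $N=b^m$ and $D=(N-1)/k$. Let $R(\theta)$ be the counterclockwise rotation by $\theta$. Take $Q=I$, $\sigma=1$ and
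\[
\Gamma=\bigotimes_{i=1}^mR(\pi/b^i),\qquad
c_a=\begin{pmatrix}-\sin(\pi a/b)\\ \cos(\pi a/b)\end{pmatrix}^{\otimes m},\qquad
x=\begin{pmatrix}1\\0\end{pmatrix}^{\otimes m}.
\]
The tensor products of the vectors $(1,\pm\mathrm i)^\top$ form an eigenbasis of $\Gamma$, and no $c_a^\top$ annihilates any of them. The eigenvalues are $e^{\mathrm i\pi(2l-D)/N}$, where $l$ runs over the $2^m$ integers in $[0,D]$ whose base-$b$ digits are $0$ or $1$. So for $y\ne0$,
\[
\ip{c_a}{\Gamma^jy}=e^{-\mathrm i\pi Dj/N}\,G_a\big(e^{2\pi\mathrm ij/N}\big),
\]
where $G_a$ is a nonzero polynomial of degree at most $D$. The product $\prod_aG_a$ has degree at most $N-1$, so it cannot vanish at all $N$th roots of unity. Hence no infinite word hides $y$. In particular each action is observable, and the system is predictable.

On the other hand,
\[
\ip{c_a}{\Gamma^jx}=\prod_{i=1}^m\sin\Big(\frac{\pi(j-ab^{i-1})}{b^i}\Big).
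\]
For $1\le j<N$, this vanishes when $a$ is the lowest nonzero base-$b$ digit of $j$. For $j=N$, it is nonzero for every $a$. Apply Lemma \ref{lem:hidden} to the vector $\Gamma x$ with $s=N-1$, using $Z_t\succeq tI$.
\end{proof}

\section{Proofs of Theorem \ref{thm:regret} and Corollary \ref{cor:main}}\label{app:regret}

\subsection{The System}

Keep $\Gamma_0$, $c_a$, $w_j$ and $x$ from the proof of Theorem \ref{thm:lower}, and let $L\triangleq N-1$. Choose $\varsigma\in\{-1,1\}$ with $w_L+\varsigma\in[k]$. Put $\mu_*\triangleq1-\varsigma N/(2L)$, which is nonzero because $N\ge3$. Let $y$ be the state $x$ with its slope replaced by $\mu_*$. Define vectors $b_a$ by
\[
\ip{b_a}{z}\triangleq-2a\Big(\ell+\sum_ig_i(0)\Big)-a^2\mu/\mu_* .
\]
The argument used for $c_a$ shows that each $(\Gamma_0,b_a^\top)$ is observable. With $v_j\triangleq w_j+\varsigma j/(2L)$, substitution gives $\ip{b_a}{\Gamma_0^jy}=2av_j-a^2$. Together with \eqref{eq:carry}, this yields
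\begin{equation}\label{eq:scores}
\ip{c_a}{\Gamma_0^j(\pm\tau x)}+\ip{b_a}{\Gamma_0^jy}=v_j^2-(a-v_j)^2\pm\tau(a-w_j).
\end{equation}
At $\tau=0$, the unique maximizer over $a\in[k]$ is $w_j$ for $0\le j<L$. For $j=L$ the maximizers are $w_L$ and $w_L+\varsigma$. Call the larger one $a^+$ and the smaller one $a^-$. For a small fixed $\tau>0$ we therefore have:
\begin{equation}\label{eq:strict}
\text{the unique maximizer of \eqref{eq:scores} is $w_j$ for $0\le j<L$, and $a^\pm$ for $j=L$.}
\end{equation}

We now perturb the second copy of $\Gamma_0$. Since the periods are odd, $\Gamma_0$ is the direct sum of its level and slope block and of plane rotations. Replace the level and slope block by
\[
\begin{pmatrix}\cos\theta_1&1/N\\-N\sin^2\theta_1&\cos\theta_1\end{pmatrix},
\]
whose eigenvalues are $e^{\pm\mathrm i\theta_1}$. Replace the rotation angles by $\theta_2,\dots,\theta_{d_0/2}$. Call the result $\Gamma_1$. Choose $\theta=(\theta_1,\dots,\theta_{d_0/2})$ so that its entries and $\pi$ are linearly independent over $\mathbb Q$. Such choices bring $\Gamma_1$ arbitrarily close to $\Gamma_0$. We may thus require that each $(\Gamma_1,b_a^\top)$ is observable, and that \eqref{eq:strict} remains true with $\Gamma_1^jy$ in place of $\Gamma_0^jy$. The matrix $\Gamma_1$ is similar to an orthogonal matrix.

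The system of Theorem \ref{thm:regret} has
\[
\Gamma=\Gamma_0\oplus\Gamma_1,\qquad\text{action vectors }\tilde c_a=(c_a,b_a),\qquad Q=I,\qquad\sigma=1,
\]
and any fixed $P_0$. Write $y^\pm\triangleq(\pm\tau x,y)$.

\begin{lemma}\label{lem:nohide}
In this system, no infinite word hides a nonzero vector. In particular, the system is predictable.
\end{lemma}

\begin{proof}
Let $(z,z')$ be hidden. The outputs of the second block are bounded, so the slope of $z$ is zero by \eqref{eq:output}. The output of the first block is then an $N$-periodic sequence $\beta_j$ common to all actions. The output of the second block is $G_a(j\theta)$, where $G_a$ is a trigonometric polynomial with mean zero on the torus of dimension $d_0/2$.

Fix $j$. By Kronecker's theorem, the points $(j+Ni)\theta$, $i\ge0$, are dense in the torus. The function $\prod_a(\beta_j+G_a)$ vanishes at all of them, so it vanishes identically. Its factors are real analytic, so one of them vanishes identically. Taking its mean gives $\beta_j=0$ and $G_a\equiv0$. Observability of $(\Gamma_1,b_a^\top)$ gives $z'=0$. Since $j$ was arbitrary, observability of $(\Gamma_0,c_1^\top)$ gives $z=0$.
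\end{proof}

From now on the state matrix is $r\Gamma$, and all constants are uniform over $r\in[1/2,1]$. Damping does not change which words hide which vectors. Let $\Pi$ delete the level coordinate of the first block.

\begin{lemma}\label{lem:cov}
For $t\ge1$ we have $Z_t\succeq\kappa T_tI$ and $\Pi Z_t\Pi^\top\preceq CT_tI$.
\end{lemma}

\begin{proof}
We have $Z_t=r^{2t}\Gamma^tP_0(\Gamma^t)^\top+\sum_{j<t}r^{2j}\Gamma^j(\Gamma^j)^\top$. The matrices $\Pi\Gamma^j$ are uniformly bounded and $\sum_{j<t}r^{2j}\le T_t$, which gives the upper bound. For the lower bound, keep the $\lfloor T_t\rfloor\ge T_t/2$ terms with $j<\lfloor T_t\rfloor$. For these terms $r^{2j}\ge1/16$. Now use the second inequality of \eqref{eq:gram} on the first block, and $\sup_j\|\Gamma_1^{-j}\|<\infty$ on the second.
\end{proof}

\subsection{Regret Bounds}

\begin{proof}[Proof of Theorem \ref{thm:regret}]
The level direction of the first block is an eigenvector of $\Gamma$, and all actions give it the same weight. Hence every gap $\ip{\tilde c_a-\tilde c_{a'}}{(r\Gamma)^jz}$ depends on $z$ only through $\Pi z$.

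\medskip
\noindent\emph{Part (i).} The loss in round $t$ is at most $C\|\Pi z_t\|$. By Lemma \ref{lem:cov}, its mean is at most $C\sqrt{T_n}$.

\medskip
\noindent\emph{Part (ii).} Fix a block of rounds $u,\dots,u+L$ with $u\ge1$, and write $T=T_u\ge1$. For $\delta>0$ define the events
\[
\mathcal E^\pm\triangleq\Big\{\big\|\Pi\big(z_u/\sqrt T-y^\pm\big)\big\|\le\delta,\quad\|\xi_{u+j}\|\le\delta\text{ for }0\le j<L\Big\}.
\]
On $\mathcal E^\pm$, each gap in round $u+j$ differs by at most $C\delta\sqrt T$ from $r^j\sqrt T$ times the corresponding gap at $\Gamma^jy^\pm$. Also $r^j\ge2^{-L}$. By \eqref{eq:strict}, we can fix $\delta,\kappa_0>0$ so that on $\mathcal E^\pm$ the optimal actions of the block are
\[
w_0,\dots,w_{L-1},a^\pm,
\]
each with margin at least $\kappa_0\sqrt T$. By Lemma \ref{lem:cov}, the covariance of the centered Gaussian vector $\Pi z_u/\sqrt T$ lies between $\kappa I$ and $CI$. Therefore $\Prob(\mathcal E^-)\ge q$ for a constant $q>0$.

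Let $\hat A$ be the value of $\pi_{u+L}$ on the seed $\omega$ and on the last $s$ entries of the hypothetical history
\[
\big(w_j,\ X_{u+j}(w_j)\big)_{0\le j<L}.
\]
This is well defined because $s\le L$. The variable $\hat A$ is a function of $z_u$, the noises of the block and $\omega$, and these three are independent. It does not depend on what the learner actually selected.

On $\mathcal E^\pm\cap\{\hat A\ne a^\pm\}$, the learner loses at least $\kappa_0\sqrt T$ in the block. Indeed, either it departs from $w_0,\dots,w_{L-1}$, or it follows this word and then selects $\hat A$. We show that one of these two events has probability bounded below.

Let $\mathcal F\triangleq\mathcal E^-\cap\{\hat A=a^-\}$. If $\Prob(\mathcal F)\le q/2$, then $\Prob(\mathcal E^-\cap\{\hat A\ne a^-\})\ge q/2$. Otherwise, translate $z_u$ by
\[
h\triangleq\sqrt T(y^+-y^-)=2\tau\sqrt T\,(x,0),
\]
keeping the noises of the block and the seed fixed. This maps $\mathcal E^-$ onto $\mathcal E^+$. It leaves $\hat A$ unchanged, because the word hides $h$. Hence $\mathcal F+h\subseteq\mathcal E^+\cap\{\hat A\ne a^+\}$. The likelihood ratio of this Gaussian translation has second moment $\exp(h^\top Z_u^{-1}h)$, so the Cauchy--Schwarz inequality gives
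\[
\Prob(\mathcal F+h)\ge\Prob(\mathcal F)^2\exp\big(-h^\top Z_u^{-1}h\big)\ge\frac{q^2}{4}e^{-C}.
\]
The last step uses $Z_u\succeq\kappa TI$.

In both cases the expected loss in the block is at least $\kappa\sqrt{T_u}$. For $n\ge4N$, the rounds in $(n/2,n]$ contain at least $n/(4N)$ disjoint blocks, each with $T_u\ge T_n/2$. The loss in every round is nonnegative, so summing over these blocks proves (ii).

\medskip
\noindent\emph{Part (iii).} By Lemmas \ref{lem:product} and \ref{lem:nohide}, the matrices $O_w$ of the damped system have full column rank for all $w\in[k]^M$. Their pseudoinverses $O_w^+$ are therefore continuous in $r\in[1/2,1]$. Take $H_w=(r\Gamma)^MO_w^+$. The whole of $z_{t-M}$ now cancels in the derivation of \eqref{eq:pathwise}, so
\[
\|z_t-H_{\mathbf a_t}\Xi_t\|\le C\|\nu_t\| .
\]
Write $\Delta_{aa'}\triangleq\ip{\tilde c_a-\tilde c_{a'}}{z_t}$. If $a$ is optimal and the algorithm selects $a'$, then $0\le\Delta_{aa'}\le C\|\nu_t\|$. The loss in round $t>M$ is thus at most
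\[
\sum_{a\ne a'}C\|\nu_t\|\,\mathbf 1\big\{|\Delta_{aa'}|\le C\|\nu_t\|\big\}.
\]
The state $z_{t-M}$ is independent of $\nu_t$, the action vectors are distinct, and $r\Gamma$ has a uniformly bounded inverse. By Lemma \ref{lem:cov}, $\Delta_{aa'}$ is therefore Gaussian with variance at least $\kappa T_{t-M}$ conditionally on $\nu_t$. Bounding its density shows that the expected loss is at most $C\,\E\|\nu_t\|^2/\sqrt{T_{t-M}}$. The first $M$ rounds cost at most a constant, and
\[
\sum_{t=1}^nT_t^{-1/2}\le2\sqrt n+n\sqrt{1-r}\le3n/\sqrt{T_n}.
\]
This proves (iii).
\end{proof}

\subsection{Choice of the Periods}

\begin{proof}[Proof of Corollary \ref{cor:main}]
The upper bounds follow from Theorem \ref{thm:upper} and Algorithm \ref{alg:greedy}. Theorem \ref{thm:lower} gives $S_{\rm pred}(d,k)>N$ when $d_0\le d$. For odd periods with $N\ge3$, Theorem \ref{thm:regret} with $r=1$ gives $S_{\rm reg}(d,k)\ge N$ when $2d_0\le d$. It remains to choose the periods.

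(i) Take $p_i=1+k!\,(m+i)$, which is odd. A prime dividing $p_i$ and $p_j$, $i\ne j$, divides $k!\,(i-j)$. It is then at most $k$, so it divides $k!$ and cannot divide $p_i$. Hence the periods are pairwise coprime. The largest $m$ with $d_0\le d$ gives $p_i=d/k+O_k(1)$. The largest $m$ with $2d_0\le d$ gives $p_i=d/(2k)+O_k(1)$.

(ii) By the prime number theorem, the interval $(d/4k,\,d/2k]$ contains at least $k$ odd primes when $C_0$ is large enough. Using $k$ of them gives $2d_0\le4+d-2k\le d$ and $N>(d/4k)^k$. For the upper bound, $\binom{d+k-1}{k}\le(2ed/k)^k$ when $k\le d$.

(iii) Fix $\epsilon\in(0,1)$ and let $Y=(1-\epsilon)\sqrt{d\log d}$. By the prime number theorem, the primes up to $Y$ have sum $((1-\epsilon)^2+o(1))d$ and product $e^{(1+o(1))Y}$. Their number is $O(\sqrt{d/\log d})$, which is at most $k$ for large $d$. Use these primes as periods, set the remaining periods to $1$, and let $\epsilon\to0$.
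\end{proof}

\end{document}
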